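# A Short Proof of the Characterization of Interventional Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the question of when two causal DAGs can be told apart by interventions that change the mechanisms of their targets without necessarily cutting them off from their parents. Yang, Katcoff and Uhler (2018) showed that two DAGs are indistinguishable exactly when their interventional DAGs agree in skeleton and v-structures. Their proof passes through a global Markov property, a completeness lemma for d-separation, and the Verma–Pearl theorem. We give a proof of about a page that uses none of these. One direction follows by regrouping a product of marginal densities, and the other by testing the two DAGs against noisy parity distributions. The argument starts from the definitions and proves the Verma–Pearl criterion as a special case. It also covers experiments without observational data, where it removes the assumption that the targets are conservative.

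## 1. Introduction

Observational data determine a causal *directed acyclic graph* (DAG) only up to *Markov equivalence*, and two DAGs are Markov equivalent precisely when they share their skeleton and v-structures (Verma & Pearl, 1990; Frydenberg, 1990). Experiments split these classes further. Hauser & Bühlmann (2012) described the resulting classes for *perfect* interventions, which make each target independent of its parents. They conjectured that the description remains valid for soft interventions.

Yang, Katcoff & Uhler (2018) proved this conjecture. Their main theorem (Theorem 3.9 of their paper) says that equivalence under *general* interventions is again decided by skeleton and v-structures, once each experiment is added to the graph as a new vertex. The statement involves only factorizations of densities and configurations of at most three vertices. The proof, however, relies on the theory of d-separation, and hence on paths of arbitrary length and arbitrary conditioning sets.

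In this paper, we prove the theorem directly (Section 3.2). We work with the sets that consist of a node, the *head*, and some of its parents, and we record which of these sets have an untargeted head. Three short arguments show that this record is equivalent to the graphical criterion, that it determines the interventional model, and that the model determines it. No result on graphical models is assumed. The same proof applies to an arbitrary collection of targets, with or without observational data (Section 3.3).

## 2. Related Work

### 2.1 Proofs of interventional equivalence

Tian & Pearl (2001) gave a criterion for interventions on single variables. For general targets, Yang et al. (2018) first identify the interventional model with a global $\mathcal I$-Markov property, by decomposing ancestral sets according to d-connection (their Proposition 3.8). They then build Gaussian distributions along d-connecting paths (their Lemma 3.10). They also invoke the soundness of d-separation and both directions of the Verma–Pearl theorem. The extensions by Solus (2019) and Mascaro & Castelletti (2023) are likewise based on global Markov properties.

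Another tool is the theorem of Chickering (1995) that equivalent DAGs are joined by covered edge reversals. It has been applied to interventions by Gamella et al. (2022) and Mascaro & Castelletti (2023). To prove sufficiency of the criterion in this way, one must find a covered edge on which the two DAGs disagree, check that its reversal preserves acyclicity, v-structures and the interventional model, and induct. Necessity then needs a separate argument. Our proof compares the two DAGs in one step, without intermediate graphs.

### 2.2 Characteristic imsets

The sets that have a head form the support of the *characteristic imset* of Hemmecke, Lindner & Studený (2010). These authors showed how to read off the skeleton and v-structures from it (their Theorem 3.7), and deduced the converse from the classical equivalence criterion (their Corollary 3.8). The observational case of our Proposition 3.5 is therefore theirs, and our use of the last node of a set resembles the proof of their Lemma 3.9. Hu & Evans (2020) study the analogous sets for ancestral graphs. Hollering, Johnson & Solus (2024) study characteristic imsets of interventional DAGs, taking the theorem of Yang et al. as given.

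The expansion of a density that we use is a Möbius inversion, as in the usual proof of the Hammersley–Clifford theorem (Lauritzen, 1996). Andrews et al. (2022) use this expansion to factorize densities over a generalization of the characteristic imset. Our test distributions are noisy versions of Bernstein's classical example of variables that are pairwise but not mutually independent. What we add is the observation that these devices prove the whole interventional theorem from scratch, once one tracks whether the head of a set is targeted.

## 3. Equivalence under general interventions

In this section, we state three auxiliary facts and derive the characterization from them. The facts are proved in full in Appendix A.1.

### 3.1 Preliminaries

Throughout, $\mathcal G$ and $\mathcal H$ are DAGs on $[p]=\{1,\dots,p\}$, and $\mathrm{pa}_{\mathcal G}(i)$ is the set of parents of $i$. The *skeleton* of a DAG is its underlying undirected graph. A *v-structure* is a configuration $i\to j\leftarrow k$ with $i$ and $k$ distinct and non-adjacent.

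Each variable $X_i$ takes values in a $\sigma$-finite measure space that can be split into two parts of positive measure, such as $\mathbb R$ or a finite set with at least two elements. All densities are strictly positive densities with respect to the product measure, and identities between them hold almost everywhere. For a density $f$, let $f_T$ be the marginal density of $X_T$, with $f_\emptyset=1$. The conditional density of $X_i$ given its parents is
$$
f_{i|\mathcal G}:=\frac{f_{\mathrm{pa}_{\mathcal G}(i)\cup\{i\}}}{f_{\mathrm{pa}_{\mathcal G}(i)}} .
$$
Let $\mathcal M(\mathcal G)$ be the set of densities with $f=\prod_i f_{i|\mathcal G}$. Two DAGs are *Markov equivalent* if $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$.

Let $\mathcal I$ be a nonempty multiset of *targets* $I\subseteq[p]$, one for each experiment. We write $I\ne J$ for different experiments, even if they target the same nodes. The next two definitions are those of Yang et al. (2018).

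**Definition 3.1.** The model $\mathcal M_{\mathcal I}(\mathcal G)$ consists of the families $\{f^{(I)}\}_{I\in\mathcal I}$ of densities in $\mathcal M(\mathcal G)$ such that
$$
f^{(I)}_{i|\mathcal G}=f^{(J)}_{i|\mathcal G}\qquad\text{for all } I,J\in\mathcal I\text{ and all } i\notin I\cup J. \tag{1}
$$
The DAGs $\mathcal G$ and $\mathcal H$ are *$\mathcal I$-Markov equivalent* if $\mathcal M_{\mathcal I}(\mathcal G)=\mathcal M_{\mathcal I}(\mathcal H)$.

**Definition 3.2.** The *interventional DAG* $\mathcal G^{\mathcal I}$ is obtained from $\mathcal G$ by adding, for each nonempty $I\in\mathcal I$, a vertex $\zeta_I$ and the edges $\zeta_I\to i$ for $i\in I$.

### 3.2 Main Results

The proof rests on the following notion.

**Definition 3.3.** A node $i$ is the *head* of a set $S\subseteq[p]$ in $\mathcal G$ if
$$
i\in S\subseteq \mathrm{pa}_{\mathcal G}(i)\cup\{i\}.
$$
A set has at most one head, since two heads would be parents of each other. For $U\subseteq[p]$, let
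$$
\mathcal S_U(\mathcal G):=\{S\subseteq[p] : S\text{ has a head in }\mathcal G\text{, and this head is not in }U\}.
$$

**Example 3.4.** Let $\mathcal G$ be $1\to2\to3$ and let $\mathcal H$ be $1\leftarrow2\to3$. In both graphs, the sets with a head are the singletons, $\{1,2\}$ and $\{2,3\}$. The head of $\{1,2\}$ is $2$ in $\mathcal G$ and $1$ in $\mathcal H$. Thus $\mathcal S_\emptyset(\mathcal G)=\mathcal S_\emptyset(\mathcal H)$, while $\mathcal S_{\{1\}}(\mathcal G)\ne\mathcal S_{\{1\}}(\mathcal H)$.

These collections carry the same information as the graphical criterion.

**Proposition 3.5.** *Let $\emptyset\in\mathcal I$. Then $\mathcal G^{\mathcal I}$ and $\mathcal H^{\mathcal I}$ agree in skeleton and v-structures if and only if $\mathcal S_I(\mathcal G)=\mathcal S_I(\mathcal H)$ for every $I\in\mathcal I$.*

They also govern the untargeted factors of every density, Markov or not.

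**Proposition 3.6.** *Let $\mathcal S_U(\mathcal G)=\mathcal S_U(\mathcal H)$, and let $f,g$ be densities. Then:*

*(a) $\prod_{i\notin U}f_{i|\mathcal G}=\prod_{i\notin U}f_{i|\mathcal H}$;*

*(b) if $f_{i|\mathcal G}=g_{i|\mathcal G}$ for all $i\notin U$, then $f_{i|\mathcal H}=g_{i|\mathcal H}$ for all $i\notin U$.*

We now turn to the characterization itself.

**Theorem 3.7** (Yang et al., 2018, Theorem 3.9). *Let $\emptyset\in\mathcal I$. Then $\mathcal G$ and $\mathcal H$ are $\mathcal I$-Markov equivalent if and only if $\mathcal G^{\mathcal I}$ and $\mathcal H^{\mathcal I}$ agree in skeleton and v-structures.*

For necessity we use densities that detect the head of a given set.

**Lemma 3.8.** *There are a product density $q=\prod_i q_i$ and, for each nonempty $S\subseteq[p]$, a density $q^S$ such that for every DAG $\mathcal G$:*

*(a) $q^S_{i|\mathcal G}\ne q_i$ if and only if $i$ is the head of $S$ in $\mathcal G$;*

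*(b) $q^S\in\mathcal M(\mathcal G)$ if and only if $S$ has a head in $\mathcal G$.*

*Proof of Theorem 3.7.* We show, whether or not $\emptyset\in\mathcal I$, that $\mathcal M_{\mathcal I}(\mathcal G)=\mathcal M_{\mathcal I}(\mathcal H)$ is equivalent to
$$
\mathcal S_U(\mathcal G)=\mathcal S_U(\mathcal H)\quad\text{for } U=\emptyset\text{ and for all } U=I\cup J\text{ with } I\ne J\text{ in }\mathcal I. \tag{2}
$$

Assume (2). Proposition 3.6(a) with $U=\emptyset$ gives $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$. Proposition 3.6(b) with $U=I\cup J$ shows that (1) holds for $\mathcal G$ exactly when it holds for $\mathcal H$. So the models are equal.

Conversely, assume that the models are equal. By Lemma 3.8(b), the family that assigns $q^S$ to every experiment lies in the model of a DAG exactly when $S$ has a head in that DAG. Hence $\mathcal S_\emptyset(\mathcal G)=\mathcal S_\emptyset(\mathcal H)$.

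Now let $I\neq J$, and let $S$ have head $i\notin I\cup J$ in $\mathcal G$. Suppose that its head $k$ in $\mathcal H$ lies in $I\cup J$, say $k\in I$. Assign $q^S$ to experiment $I$ and $q$ to all other experiments, and apply Lemma 3.8. Both densities lie in $\mathcal M(\mathcal H)$, and their conditionals in $\mathcal H$ differ only at $k\in I$, so the family lies in $\mathcal M_{\mathcal I}(\mathcal H)$. In $\mathcal G$, the conditionals of experiments $I$ and $J$ differ at $i\notin I\cup J$, so the family does not lie in $\mathcal M_{\mathcal I}(\mathcal G)$. This contradiction shows that $\mathcal S_{I\cup J}(\mathcal G)\subseteq\mathcal S_{I\cup J}(\mathcal H)$, and (2) follows by symmetry.

Finally, let $\emptyset\in\mathcal I$. Then every $I\in\mathcal I$ occurs as a set $U$ in (2). Since $\mathcal S_{I\cup J}=\mathcal S_I\cap\mathcal S_J$, condition (2) says precisely that $\mathcal S_I(\mathcal G)=\mathcal S_I(\mathcal H)$ for all $I\in\mathcal I$. Proposition 3.5 completes the proof. ∎

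The case $\mathcal I=\{\emptyset\}$ is the Verma–Pearl criterion for $\mathcal M(\mathcal G)=\mathcal M(\mathcal H)$.

The comparison with perfect interventions also follows. Call $\mathcal I$ *conservative* if every node is left untargeted by some experiment, and let $\mathcal G_{(I)}$ be $\mathcal G$ with all edges into $I$ deleted. Hauser & Bühlmann (2012, Theorem 10) proved that, for conservative $\mathcal I$, the DAGs $\mathcal G$ and $\mathcal H$ are equivalent under perfect interventions exactly when $\mathcal G_{(I)}$ and $\mathcal H_{(I)}$ are Markov equivalent for each $I\in\mathcal I$. We use their result only in the following corollary.

**Corollary 3.9** (Yang et al., 2018, Corollary 3.12). *If $\emptyset\in\mathcal I$, then general and perfect interventions on $\mathcal I$ yield the same equivalence classes.*

### 3.3 Extension to arbitrary targets

Yang et al. (2018, Theorem 3.14) treat conservative collections with $\emptyset\notin\mathcal I$ by an additional argument, in which each experiment in turn is relabeled as the observational one. We obtained condition (2) without any hypothesis on the targets, so this step is not needed and conservativity can be dropped.

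**Theorem 3.10.** *Let $\mathcal I$ be any nonempty collection of targets, and for $I\in\mathcal I$ put*
$$
\tilde{\mathcal I}_I:=\{\emptyset\}\cup\{I\cup J: J\in\mathcal I,\ J\ne I\}.
$$
*Then $\mathcal G$ and $\mathcal H$ are $\mathcal I$-Markov equivalent if and only if $\mathcal G^{\tilde{\mathcal I}_I}$ and $\mathcal H^{\tilde{\mathcal I}_I}$ agree in skeleton and v-structures for every $I\in\mathcal I$.*

**Example 3.11.** The collection $\mathcal I=\{\{1\},\{1,2\}\}$ is not conservative. The DAGs $1\to2\to3$, $\ 1\leftarrow2\to3$ and $1\leftarrow2\leftarrow3$ have the same $\mathcal S_\emptyset$. The collection $\mathcal S_{\{1,2\}}$ equals $\{\{3\},\{2,3\}\}$ for the first two and $\{\{3\}\}$ for the third. So the experiments separate the third DAG from the other two, which remain equivalent.

## 4. Discussion

We have derived the characterization of $\mathcal I$-Markov equivalence from the definition of the model alone. The proof also explains the result. A Markov density is a product of one factor for each set with a head, and the DAG assigns that factor to the conditional of the head. Markov equivalent DAGs group the same factors in different ways. Comparing an experiment with the observational distribution detects a regrouping exactly when some factor moves between a targeted and an untargeted node.

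We have not reproved the global $\mathcal I$-Markov property of Yang et al., which our argument bypasses, or the consistency of their algorithm IGSP. Like their theorem, ours concerns the model of all positive densities. The densities $q^S$ are not Gaussian, so necessity within a Gaussian submodel would require other test distributions.

## A. Proofs from Section 3

### A.1 Proofs from Section 3.2

*Proof of Proposition 3.5.* Suppose that the skeletons and v-structures agree. Let $S$ have head $i\notin I$ in $\mathcal G$, and let $k$ be the last node of $S$ in a topological order of $\mathcal H$. We claim that $k\notin I$ and that $k$ is adjacent to every other node of $S$. This is clear if $k=i$. Otherwise $k\to i$ in $\mathcal G$ and $i\to k$ in $\mathcal H$, and there are two ways for the claim to fail.

- If some $l\in S\setminus\{i,k\}$ were not adjacent to $k$, then $l\to i\leftarrow k$ would be a v-structure of $\mathcal G^{\mathcal I}$ only.
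- If $k\in I$, then $\zeta_I\to k\leftarrow i$ would be a v-structure of $\mathcal H^{\mathcal I}$ only.

So the claim holds. Since $k$ comes last, it is the head of $S$ in $\mathcal H$, and $S\in\mathcal S_I(\mathcal H)$. By symmetry, $\mathcal S_I(\mathcal G)=\mathcal S_I(\mathcal H)$.

Conversely, the collections $\mathcal S_I(\mathcal G)$ determine the skeleton and v-structures of $\mathcal G^{\mathcal I}$. For distinct $i,j,k\in[p]$:

- $i$ and $j$ are adjacent if and only if $\{i,j\}\in\mathcal S_\emptyset(\mathcal G)$;
- a path $i-j-k$ with $i,k$ non-adjacent is a v-structure if and only if $\{i,j,k\}\in\mathcal S_\emptyset(\mathcal G)$;
- a path $\zeta_I\to j-k$ with $k\notin I$ is a v-structure if and only if $\{j,k\}\notin\mathcal S_I(\mathcal G)$.

The remaining edges $\zeta_I\to j$ and v-structures $\zeta_I\to j\leftarrow\zeta_J$ do not depend on $\mathcal G$. ∎

*Proof of Proposition 3.6.* (a) Define positive functions $\phi_T$, recursively in $|T|$, by
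$$
f_T=\prod_{S\subseteq T}\phi_S\qquad(T\subseteq[p]).
$$
They do not depend on any graph. The subsets of $\mathrm{pa}_{\mathcal G}(i)\cup\{i\}$ that are not subsets of $\mathrm{pa}_{\mathcal G}(i)$ are exactly the sets with head $i$. So $f_{i|\mathcal G}$ is the product of $\phi_S$ over these sets, and likewise for $\mathcal H$. Since heads are unique,
$$
\prod_{i\notin U}f_{i|\mathcal G}=\prod_{S\in\mathcal S_U(\mathcal G)}\phi_S=\prod_{S\in\mathcal S_U(\mathcal H)}\phi_S=\prod_{i\notin U}f_{i|\mathcal H}.
$$

(b) Applying (a) to $f$ and to $g$ gives $\prod_{i\notin U}f_{i|\mathcal H}=\prod_{i\notin U}g_{i|\mathcal H}$. Let $k$ be the last node outside $U$ in a topological order of $\mathcal H$. On each side, $x_k$ occurs only in the factor of $k$, whose integral over $x_k$ is $1$. Integrating out $x_k$ therefore gives the same identity without that factor, and dividing the two identities gives $f_{k|\mathcal H}=g_{k|\mathcal H}$. Repeat with the remaining factors. ∎

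*Proof of Lemma 3.8.* Split the state space of $X_i$ into two parts of positive measure. Let $s_i$ equal $+1$ on one part and $-1$ on the other, and let $q_i$ be a positive density that gives each part mass $1/2$. (On $\mathbb R$, take the sign and the standard normal density.) Put
$$
w:=1+\tfrac12\prod_{i\in S}s_i(x_i),\qquad q^S:=q\,w .
$$
Integrating out any variable in $S$ kills the product of signs. So $q^S$ is a density, and its marginal on $T$ is $q_T\,w$ if $S\subseteq T$ and $q_T$ otherwise. Taking quotients,
$$
q^S_{i|\mathcal G}=\begin{cases}q_i\,w&\text{if } i\text{ is the head of } S\text{ in }\mathcal G,\\ q_i&\text{otherwise.}\end{cases}
$$
Since $w$ never equals $1$, this proves (a). The product of these conditionals is $q^S$ if $S$ has a head and is $q\ne q^S$ if it does not, which proves (b). ∎

*Proof of Corollary 3.9.* The collection $\mathcal S_\emptyset(\mathcal G_{(I)})$ is the disjoint union of $\mathcal S_I(\mathcal G)$ and $\{\{i\}:i\in I\}$, and likewise for $\mathcal H$. By criterion (2) for the single target $\emptyset$, the DAGs $\mathcal G_{(I)}$ and $\mathcal H_{(I)}$ are therefore Markov equivalent exactly when $\mathcal S_I(\mathcal G)=\mathcal S_I(\mathcal H)$. By Proposition 3.5 and Theorem 3.7, this holds for all $I\in\mathcal I$ exactly when $\mathcal G$ and $\mathcal H$ are $\mathcal I$-Markov equivalent. Since $\emptyset\in\mathcal I$ makes $\mathcal I$ conservative, the theorem of Hauser and Bühlmann gives the result. ∎

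### A.2 Proofs from Section 3.3

*Proof of Theorem 3.10.* The proof of Theorem 3.7 shows that $\mathcal I$-Markov equivalence is equivalent to (2) for every $\mathcal I$. The sets $U$ in (2) are exactly the members of the collections $\tilde{\mathcal I}_I$, each of which contains $\emptyset$. Apply Proposition 3.5 to each $\tilde{\mathcal I}_I$. ∎
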